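# On Keeping Promises: A Time Hierarchy for MA without Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchy theorems for bounded-error classes use a bit of advice, which tells the machine whether it can keep its promise on the current input length. Volkovich [26] asked how such a bit can be removed. We remove it from the time hierarchy for Merlin–Arthur protocols. We show unconditionally that

1. $\mathsf{MATIME}(n^a)\subsetneq\mathsf{MATIME}(n^b)$ for all constants $1\le a<b$. Both sides are classes of languages, decided in the worst case and without advice.
2. For every problem in $\mathsf{PromiseMA}$ and every $\delta>0$ there is a language in $\mathsf{MA}$ that agrees with the problem on infinitely many input lengths $n$, once $n^\delta$ additional input bits are suitably fixed. The protocol keeps its promise for every setting of these bits.

The main tool is a proof system for circuit unsatisfiability in which every purported proof is accepted with probability either $1$ or at most $1/2$. We show that this system infinitely often has short proofs for a suitable nondeterministic construction of hard truth tables.

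## 1 Introduction

A time hierarchy theorem says that a model of computation solves more problems when it is given more time. For deterministic and nondeterministic machines this is proved by simulating every fast machine and disagreeing with it. For bounded-error models the simulation is the obstacle. A simulated machine may accept with probability close to $1/2$, and then the simulator defines no language at all.

Barak [2] got around this for probabilistic time by giving the simulator a short advice string. The advice was reduced to one bit in [8], and the method was extended to other classes in [10]. Van Melkebeek and Pervyshev [20] proved a hierarchy with one bit of advice for every reasonable semantic model, including $\mathsf{MA}$. Pervyshev [21] proved a hierarchy for heuristic $\mathsf{MA}$, where the promise may fail on some inputs. Conditional hierarchies for probabilistic time follow from hypothetical pseudodeterministic algorithms [6,19]. To our knowledge, the unconditional separations for languages without advice come from exhaustive search and padding, as in [15]. They do not distinguish between two polynomials.

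The same bit appears in Santhanam's circuit lower bound for $\mathsf{MA}/1$ [24] and in Volkovich's lower bounds from learning algorithms [26]. Volkovich traces it to a single step. Arthur receives a circuit and tests it on random inputs, and his answer is undefined when the circuit is nearly correct. Volkovich proposes to replace the test by a fixed language consistent with Circuit Approximation (CA). This leaves the problem of getting back from such a language to $\mathsf{MA}$. We attack the same step from the other side, by letting Merlin prove that his circuit is *exactly* correct.

### 1.1 Our Results

Let $\exists\cdot\mathsf{coRP}$ be the class of languages with polynomial-length witnesses whose validity is a $\mathsf{coRP}$ language. It is contained in $\mathsf{MA}$.

**Theorem 1.** *For every integer $k\ge1$,*
$$\exists\cdot\mathsf{coRP}\not\subseteq\mathsf{MATIME}(n^k)/n^{1/(k+2)}.$$
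*Consequently, $\mathsf{MATIME}(n^a)\subsetneq\mathsf{MATIME}(n^b)$ for all constants $1\le a<b$.*

In contrast with [20], the hard language takes no advice, although its opponents may. The next result applies to all promise problems in $\mathsf{PromiseMA}$, and in particular to CA.

**Theorem 2.** *Let $\Pi\in\mathsf{PromiseMA}$ and $\delta>0$. There is a language $L\in\exists\cdot\mathsf{coRP}$ with the following property. For infinitely many $n$ there is a string $\alpha_n$ of length at most $n^\delta$ such that for all $x\in\{0,1\}^n$,*
$$x\in\Pi_{YES}\implies\langle\alpha_n,x\rangle\in L,\qquad x\in\Pi_{NO}\implies\langle\alpha_n,x\rangle\notin L.$$

The string $\alpha_n$ differs from the usual advice. A wrong value may change the answer, but it never breaks the promise. Hence hypotheses about languages apply to $L$. For example, if $\mathsf{NP}=\mathsf{MA}$ as classes of languages, then every problem in $\mathsf{PromiseMA}$ is solved on infinitely many lengths in $\mathsf{NP}/n^\delta$.

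Both theorems follow from a construction of hard truth tables. For $m$ a power of two, call $y\in\{0,1\}^m$ *hard* if it is not the truth table of a circuit of size at most $\sqrt m$.

**Theorem 3.** *There is a language $\mathrm{CERT}\in\mathsf{coRP}$ such that for every $\varepsilon>0$ there is a constant $c$ with the following property. For infinitely many powers of two $m$ there is a string $a$ of length at most $m^\varepsilon$ for which*
$$Y_{m,a}=\{y\in\{0,1\}^m : \exists z,\ |z|\le m^c,\ \langle a,y,z\rangle\in\mathrm{CERT}\}$$
*is nonempty and contains only hard strings.*

### 1.2 Our Techniques and Ideas

**Exact Tests.** An arithmetic circuit for the permanent can be checked exactly by identity testing [14]. This is why the arithmetic lower bound of [24] needs no advice. We want a substitute for Boolean circuits, where exact correctness means that some circuit $C$ with $r$ inputs is unsatisfiable.

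We give a polynomial-time test of this statement that uses an auxiliary table of only $2^{r-1}$ bits. The test has no intermediate acceptance probability, provided that the table satisfies a certain explicit formula. Merlin describes the table by a circuit. That the table satisfies the formula is again an unsatisfiability statement, now with $r-1$ inputs. He repeats this until Arthur can finish by exhaustive search. The nesting resembles Krajíček's implicit proofs [18].

**A Table Shorter than the Truth Table.** Merlin–Arthur proofs shorter than $2^r$ were given for low-degree computations in [1,28]. Williams and Xi [29] recently handled circuits of any depth, with proof length and verification time $2^{(3/4+o(1))r}$. In their protocol Arthur recomputes the cheap entries of an encoded computation and Merlin supplies the expensive ones.

We use the same division of labor, but we need Arthur to run in polynomial time. Our code is a variant of multiplicity codes [16] that keeps only the lines whose directions lie on the moment curve, as in Wenger's graphs [27]. Many gate values are packed at each point so that they can be multiplied together, in the spirit of [3]. The expensive entries are verified by switching between two such packings.

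**Either a Short Proof or a Harder String.** Merlin's tables need not have small circuits. We try to compress them block by block along a tree, as in Korten's reduction [17]. If every attempt gets stuck, then the attempts that get furthest all stop at a hard block. Knowing how far one can get therefore yields a nondeterministic construction of hard strings. This use of a count is similar to the census argument of [12].

We then ask whether the new construction has a short proof, and repeat at a larger length. The lengths grow faster than the running times, so the process ends. This is the iterated win-win argument of [5]; see [4,23] for related combinations with Korten's reduction. Finally, a hard string lets us simulate any Merlin–Arthur verifier deterministically, and the diagonalization of Fortnow and Santhanam [9] applies.

### 1.3 Organization

Section 2 fixes notation and recalls the tools we use. Section 3 constructs the test. Section 4 proves Theorem 3, and Section 5 derives Theorems 1 and 2. Section 6 lists open questions.

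## 2 Preliminaries

Circuits consist of NAND gates of fan-in two. The size $|C|\ge2$ counts inputs as well as gates, and $tt(C)$ is the truth table of $C$. Logarithms are to base two.

**Definition 1 (Complexity Classes).** A *verifier* is a multitape machine with a one-way proof tape and a one-way tape of random bits. It solves a promise problem $\Pi$ if every $x\in\Pi_{YES}$ has a proof accepted with probability at least $3/4$, and for $x\in\Pi_{NO}$ every proof is accepted with probability at most $1/4$.

$\mathsf{PromiseMA}$ consists of the problems solved in polynomial time. $\mathsf{MATIME}(t)$ consists of the *languages* solved in time $O(t)$, and $\mathsf{MA}=\bigcup_k\mathsf{MATIME}(n^k)$. In $\mathsf{MATIME}(t)/f$ the verifier also receives at most $f(n)$ bits that depend only on $n$. It has to be correct only with this advice.

A language $L$ is in $\exists\cdot\mathsf{coRP}$ if $L=\{x:\exists z,\ |z|\le p(|x|),\ \langle x,z\rangle\in R\}$ for a polynomial $p$ and a language $R\in\mathsf{coRP}$.

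**Lemma 1 ([13,25]).** *There are a constant $\gamma>0$ and a deterministic polynomial-time algorithm $\mathsf{EST}$ with the following property. If $m$ is large enough, $y\in\{0,1\}^m$ is hard and $|B|\le m^\gamma$, then $\mathsf{EST}(y,B)$ is within $1/10$ of the acceptance probability of the circuit $B$.*

A 3CNF formula has *dimension* $r$ if it has $2^r$ variables and $2^r$ clauses. The dimension can be increased by adding unused variables and repeating clauses. We need the quasi-linear form of the Cook–Levin theorem.

**Lemma 2 ([22,7]).** *For every nondeterministic multitape machine $A$ there is a constant $c_A$ such that for all $T\ge N\ge4$ there is a 3CNF $\Phi_{A,N,T}$ of dimension $r$, where $T\le2^r\le T\log^{c_A}T$, with the following properties.*

1. *$A$ accepts $W\in\{0,1\}^N$ within $T$ steps iff $W$ is a prefix of a satisfying assignment.*
2. *The dimension and the $i$-th clause can be computed from $(N,T,i)$ in time $\mathrm{poly}(r)$.*

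For such a formula $\Phi$ and a circuit $D$ with $r$ inputs, let $\mathrm{Viol}(\Phi,D)$ be the natural circuit that accepts $i\in\{0,1\}^r$ iff the assignment $tt(D)$ violates clause $i$. It contains three copies of $D$ and $\mathrm{poly}(r)$ other gates. It is unsatisfiable iff $tt(D)$ satisfies $\Phi$.

Finally, division, multipoint evaluation, interpolation, simultaneous modular reduction and Chinese remaindering of univariate polynomials over a finite field take quasi-linear time [11]. We rearrange arrays by sorting, so our time bounds hold on multitape machines.

## 3 Removing One Input from a Circuit

This section proves the following lemma.

**Lemma 3 (Shrinking).** *There is a constant $c_0$ for which the following holds. Call a circuit $C$ with $r$ inputs* wide *if $2^r>|C|^{c_0}$. Every wide $C$ has an associated 3CNF $\Phi_C$ of dimension $r-1$, whose $i$-th clause is computable from $(r,|C|,i)$ in time $\mathrm{poly}(r)$. There is a deterministic oracle algorithm $\mathsf{TEST}^X(C,\rho)$, where $\rho\in\{0,1\}^r$, that runs in time $\mathrm{poly}(|C|)$ and satisfies:*

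1. *If $C$ is unsatisfiable, then some satisfying assignment $X$ of $\Phi_C$ passes the test for all $\rho$.*
2. *If $X$ satisfies $\Phi_C$ and passes the test for more than half of the strings $\rho$, then it passes for all $\rho$, and $C$ is unsatisfiable.*

**Parameters.** Let $q$ be a power of two with $512r^4\le q\le2^{r/6}$. We fix it at the end of the section. Let $t$ be the largest power of two that is at most $q/(1024r^3)$. Let $d$ be the largest integer with $q^dt^4\le2^r$. Put
$$s=4t,\qquad \Delta=16tq,\qquad K=2^r/(q^dt^4).$$
Then $K$ is a power of two and
$$2\le d\le r\le s\le q,\qquad 1024\,td^3\le q,\qquad K<q. \tag{1}$$

### 3.1 The Code

Let $\mathbb F$ be the field with $q$ elements. For $w\in\mathbb F$ put $v(w)=(1,w,\dots,w^{d-1})$. A *line of direction $w$* is a set $p+\mathbb F\,v(w)$ with $p\in\mathbb F^d$. No other lines are considered, so there are $q^d$ lines. We parametrize each line by its first coordinate $\tau$.

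**Definition 2 (Compatible Tables).** A *table* $\varphi$ assigns a formal polynomial $\varphi_\ell\in\mathbb F[\tau]$ to each line $\ell$. Its *degree* is the largest degree of these polynomials. If $\ell$ is the line of direction $w$ through $p$, we write
$$\varphi_{p,w}(z)=\varphi_\ell(p_1+z).$$
The table is *compatible* if for every $p\in\mathbb F^d$ and $j<q$, the function $w\mapsto[z^j]\varphi_{p,w}$ agrees on $\mathbb F$ with a polynomial of degree at most $jd$.

Every $f\in\mathbb F[x_1,\dots,x_d]$ restricts to a compatible table, given by $\varphi_{p,w}(z)=f(p+z\,v(w))$. Its degree is at most the total degree of $f$. Linear combinations and products of compatible tables are compatible. So is the *translate* $S_g\varphi$ by $g\in\mathbb F^d$, defined by $(S_g\varphi)_{p,w}=\varphi_{p+g,w}$. Translation preserves the degree.

**Lemma 4 (Distance).** *A nonzero compatible table of degree less than $\Delta$ is nonzero on at least half of the lines.*

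*Proof.* Let $J=128td\le q$. Call a point $p$ *live* if $\varphi_{p,w}\not\equiv0\pmod{z^J}$ for some $w$. We use two facts.

- If $\varphi_\ell\ne0$, then each point of $\ell$ that is not live is a root of multiplicity at least $J$. There are at most $\Delta/J=q/(8d)$ such points. In particular, some point $p^{(0)}$ is live.
- If $p$ is live, then by compatibility $\varphi_{p,w}=0$ for at most $Jd$ values of $w$. By (1), $Jd\le q/(8d)$.

For $i=1,\dots,d$ let $p^{(i)}=p^{(i-1)}+\tau_i\,v(w_i)$, where all $\tau_i,w_i$ are uniform and independent. By the two facts, a step from a live point reaches a live point with probability at least $1-1/(4d)$. So $p^{(d)}$ is live with probability at least $3/4$.

The $w_i$ are distinct except with probability $d^2/q\le1/8$. When they are distinct, the vectors $v(w_i)$ form a basis, and $p^{(d)}$ is uniform. Hence at least $5/8$ of the points are live. A uniform pair $(p,w)$ gives a uniform line, on which $\varphi$ is nonzero with probability at least $\frac58\cdot\frac{15}{16}>\frac12$. ∎

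### 3.2 Packing Values into Tables

Fix $\Sigma\subseteq\mathbb F\setminus\{0\}$ of size $t$ and let $\Lambda=\Sigma^2$. An *array* is a map $a:\mathbb F^d\to\mathbb F^\Lambda$. Let $\hat a_p$ be the bivariate polynomial of individual degrees less than $t$ whose values on $\Lambda$ are $a(p)$. A table $\varphi$ *packs* $a$ if
$$\varphi_{p,w}(z)\equiv\hat a_p(z,wz)\pmod{z^s}\qquad\text{for all }p,w.$$
For any table $\varphi$, define an array $\mathrm{read}(\varphi)$ by
$$\mathrm{read}(\varphi)(p)_\sigma=\big(\varphi_{p,\sigma_2/\sigma_1}\bmod z^s\big)(\sigma_1),\qquad\sigma=(\sigma_1,\sigma_2)\in\Lambda.$$
The map $\mathrm{read}$ is linear and commutes with translations.

**Observation 1.** *If $\varphi$ packs $a$ and $\psi$ packs $b$, then $\mathrm{read}(\varphi)=a$, and $\mathrm{read}(\varphi\psi)$ is the entrywise product of $a$ and $b$.*

Indeed, $\hat a_p$ and $\hat a_p\hat b_p$ have total degree less than $4t=s$, so the reduction modulo $z^s$ loses nothing.

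Put $u=\tau^q-\tau$. For an array $a$ and a line $\ell$ of direction $w$, let $H(a)_\ell$ be the unique polynomial of degree less than $sq$ such that
$$H(a)_\ell(p_1+z)\equiv\hat a_p(z,wz)\pmod{z^s}\qquad\text{for all }p\in\ell.$$
It is computable in time $\mathrm{poly}(q)$ from the values of $a$ on $\ell$. The table $H(a)$ packs $a$, but it need not be compatible. We now show that a small correction makes it compatible. Let $\mathrm{top}(a)_\ell$ be the quotient of $H(a)_\ell$ by $u^{s-d}$. It has degree less than $dq$.

**Lemma 5 (Lifting).** *For every array $a$ there is a table $R(a)$ of degree less than $dq$, depending linearly on $a$, such that*
$$\mathrm{Lift}(a)=H(a)+u^sR(a)$$
*is compatible. The table $R(a)$ can be computed from $\mathrm{top}(a)$ alone in time $q^{d+1}r^{O(1)}$.*

*Proof.* Let $\mathfrak m_p$ be the ideal of polynomials vanishing at $p$. By the Chinese remainder theorem there is a polynomial $f$ with
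$$f\equiv\hat a_p(x_1-p_1,\,x_2-p_2)\pmod{\mathfrak m_p^s}\qquad\text{for all }p\in\mathbb F^d.$$
Let $Z_j=x_j^q-x_j$ and expand $f=\sum_e f_e\,Z_1^{e_1}\cdots Z_d^{e_d}$, where each $f_e$ has individual degrees less than $q$. The terms with $|e|=\sum_je_j\ge s$ lie in every $\mathfrak m_p^s$, so we may delete them.

Now $f$ has total degree less than $(s+d)q$. Its restriction $\varphi$ is compatible and packs $a$. Therefore $\varphi_\ell\equiv H(a)_\ell\pmod{u^s}$ on every line. So $\varphi=H(a)+u^sR$ for a table $R$ of degree less than $dq$.

To compute $R$, fix a direction $w$ and consider only the lines of that direction. They are indexed by the values of $y_j=x_j-w^{j-1}x_1$ for $2\le j\le d$. Every family $h=(h_\ell)$ of polynomials on these lines is the restriction of a unique polynomial $I(h)$ of degree less than $q$ in each of $x_2,\dots,x_d$. To obtain it, interpolate in $y_2,\dots,y_d$ and substitute $\tau=x_1$ and $y_j=x_j-w^{j-1}x_1$. Uniqueness holds because this substitution is invertible and preserves the degrees in the last $d-1$ variables. The map $I$ commutes with multiplication by polynomials in $\tau=x_1$, and
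$$\deg_{x_1}I(h)\le\max_\ell\deg h_\ell+(d-1)(q-1). \tag{2}$$

On these lines $Z_j=w^{j-1}u$. Hence $I(\varphi)=\sum_ef_e\,w^{\sum_j(j-1)e_j}u^{|e|}$, which has degree less than $sq$ in $x_1$. Write $H(a)=h+u^{s-d}\mathrm{top}(a)$ with $\deg h<(s-d)q$. By (2), $I(h)$ also has degree less than $sq$ in $x_1$. We have
$$I(\varphi)=I(h)+u^{s-d}I(\mathrm{top}(a))+u^sI(R).$$
Take the quotient of both sides by $u^s$, as polynomials in $x_1$. Since the characteristic is two, we get
$$I(R)=\text{the quotient of }I(\mathrm{top}(a))\text{ by }u^d. \tag{3}$$
Thus $R=R(a)$ is determined linearly by $\mathrm{top}(a)$.

All polynomials needed to evaluate (3) have $O(dq^d)$ coefficients. Applying $I$ or $I^{-1}$ takes $d-1$ rounds of univariate interpolation or evaluation, and $d-1$ substitutions of the form $x_j\mapsto x_j+\beta x_1$. On each homogeneous part in $(x_1,x_j)$, such a substitution shifts the argument of a univariate polynomial of degree less than $q$. This can be done by evaluation and interpolation on $\mathbb F$. So each of the $q$ directions costs $q^dr^{O(1)}$. ∎

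The table $\mathrm{Lift}(a)$ packs $a$, and it is zero iff $a=0$. Its degree is less than $(s+d)q\le\Delta/2$.

### 3.3 Transposing

The next lemma obtains the corrections of $t^2$ arrays from only $qd$ compatible tables.

**Lemma 6 (Transposition).** *Let $(\varphi_i)_{i\in\Lambda}$ be compatible tables of degree less than $\Delta$. For $\sigma\in\Lambda$ define an array $a^\sigma$ by*
$$a^\sigma(p)_i=\mathrm{read}(\varphi_i)(p)_\sigma.$$
*There are $qd$ compatible* helper *tables $\chi_{w,j}$, for $w\in\mathbb F$ and $0\le j<d$, of degree less than $\Delta$, such that:*

1. *The value of a helper on a given line is computable in time $\mathrm{poly}(q)$ with oracle access to the $\varphi_i$.*
2. *A fixed algorithm $\mathsf{DECODE}$, given only the helpers, outputs $R(a^\sigma)$ for all $\sigma$.*

*On any $qd$ tables of degree less than $\Delta$, both $\mathsf{DECODE}$ and a check of their compatibility run in time $q^{d+3}r^{O(1)}$.*

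*Proof.* The polynomial $H(a)_{p,w}$ is a linear function of the vectors $a(p+\alpha v(w))$, $\alpha\in\mathbb F$, and this linear function does not depend on $p$. The same is true of $\mathrm{top}(a)_{p,w}$, because $u(p_1+z)=u(z)$. So there are coefficients $\lambda_{w,j}(\alpha,i)$, computable in time $\mathrm{poly}(q)$, such that for all arrays $a$ and points $p$,
$$[z^j]\,\mathrm{top}(a)_{p,w}=\sum_{\alpha\in\mathbb F}\sum_{i\in\Lambda}\lambda_{w,j}(\alpha,i)\;a(p+\alpha v(w))_i .$$
Define
$$\chi_{w,j}=\sum_{\alpha\in\mathbb F}\sum_{i\in\Lambda}\lambda_{w,j}(\alpha,i)\;S_{\alpha v(w)}\varphi_i. \tag{4}$$
These tables are compatible, have degree less than $\Delta$, and satisfy Part 1. Since $\mathrm{read}$ is linear and commutes with translations,
$$\mathrm{read}(\chi_{w,j})(p)_\sigma=[z^j]\,\mathrm{top}(a^\sigma)_{p,w}.$$
A polynomial of degree less than $dq$ is determined by its first $d$ Taylor coefficients at all $q$ points. So $\mathsf{DECODE}$ reads the helpers, recovers each $\mathrm{top}(a^\sigma)$ by Chinese remaindering, and applies (3).

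For the time bound, consider one table $\chi$. It has $q^d$ polynomials of degree less than $q^2$. On each line, simultaneous reduction modulo the polynomials $(\tau-\alpha)^q$, followed by shifts, gives all $\chi_{p,w}\bmod z^q$ in time $q^2r^{O(1)}$. Compatibility then takes one interpolation for each pair $(p,j)$. Reading takes one multipoint evaluation for each pair $(p,w)$. Thus each of the $qd$ tables costs $q^{d+2}r^{O(1)}$. Afterwards, each of the at most $q^2$ values of $\sigma$ costs $q^{d+1}r^{O(1)}$. ∎

### 3.4 The Test

*Proof (of Lemma 3).* Since $2^r=K\cdot q^d\cdot t^2\cdot t^2$, we may split an input of $C$ into four groups of bits and view it as a tuple
$$(\kappa,p,i,\sigma)\in[K]\times\mathbb F^d\times\Lambda\times\Lambda.$$
We treat each $\kappa$ separately and omit it from the notation. Let $g(p,i,\sigma)\in\{0,1\}$ be the value of a gate or input $g$. Define
$$\mathrm{Row}_{g,i}=\mathrm{Lift}\big(p\mapsto g(p,i,\cdot)\big),\qquad\mathrm{Col}_{g,\sigma}=\mathrm{Lift}\big(p\mapsto g(p,\cdot,\sigma)\big).$$

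For each $g$ and $i$ we choose a compatible table $\varphi_{g,i}$ of degree less than $\Delta$ with $\mathrm{read}(\varphi_{g,i})(p)_\sigma=g(p,i,\sigma)$. There are three cases.

- If $g$ is the NAND of $g'$ and $g''$, take $1+\mathrm{Row}_{g',i}\mathrm{Row}_{g'',i}$. Observation 1 applies.
- If $g$ is a bit of $\kappa$, $i$ or $\sigma$, then $g(p,i,\cdot)$ does not depend on $p$. Let $\hat a$ be its bivariate interpolant, and take the restriction of $\hat a(Z_1,Z_2)$. At $p+z\,v(w)$ we have $(Z_1,Z_2)\equiv(z,wz)\pmod{z^s}$, as required.
- If $g$ is a bit of the coordinate $p_j$, let $\beta$ be the polynomial of degree less than $q$ that computes this bit on $\mathbb F$. Take the restriction of $\beta(x_j)^s$. As $s$ is a power of the characteristic, its expansion at $p$ is congruent to $\beta(p_j)$ modulo $z^s$.

**The honest string.** Applying Lemma 6 to $(\varphi_{g,i})_i$ gives helpers that decode to the corrections $R$ of the tables $\mathrm{Col}_{g,\sigma}$. Applying it to $(\mathrm{Col}_{g,\sigma})_\sigma$ gives helpers that decode to the corrections of the tables $\mathrm{Row}_{g,i}$. Each application yields a *block*, consisting of the helpers and the decoded corrections.

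Let $W_C$ consist of a header $(r,|C|,q)$ followed by these $2K|C|$ blocks. Gates appear in topological order, and the two blocks of a gate appear in the order above.

**The formula.** Call a string of this format *well formed* if, in every block, the helpers are compatible and the corrections are the output of $\mathsf{DECODE}$ on the helpers. The format itself enforces the degree bounds. The string $W_C$ is well formed.

By Lemma 6, a single deterministic machine $A$ checks well-formedness in time $2K|C|\,q^{d+3}r^{O(1)}$. Since $Kq^d=2^r/t^4$ and $t>q/(2048r^3)$, this is at most
$$T=2^r\,|C|\,r^{c'}/q$$
for an absolute integer constant $c'$.

Let $q$ be the least power of two that is at least $|C|^{c''}$. Recall that $|C|\ge r$. For a large enough constant $c''$ we therefore have $q\ge512r^4$ and $T\log^{c_A}T\le2^{r-1}$. With $c_0=6(c''+1)$, every wide circuit also has $q\le2^{r/6}$. Let $\Phi_C$ be $\Phi_{A,|W_C|,T}$, padded to dimension $r-1$. It depends only on $r$ and $|C|$.

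**The algorithm.** Let $W$ be the prefix of $X$ of length $|W_C|$. The algorithm $\mathsf{TEST}$ rejects if the header is wrong. Otherwise it uses $d\log q\le r$ bits of $\rho$ to choose a uniform line $\ell$, and checks that:

(i) every helper in $W$ agrees on $\ell$ with the right-hand side of (4);

(ii) $\mathrm{Row}_{o,i}$ vanishes on $\ell$ for the output gate $o$ and all $\kappa,i$.

Whenever it needs a row or column table on some line, it computes $H+u^sR$. It obtains $H$ by evaluating $C$ on $qt^2$ inputs, and it takes $R$ from $W$. The total time is $\mathrm{poly}(q,|C|)=\mathrm{poly}(|C|)$. Check (i) for a block uses corrections from earlier blocks only.

**Analysis.** Suppose that $X$ satisfies $\Phi_C$ and has the right header, so that $W$ is well formed.

*Case 1: $W\ne W_C$.* Consider the first block in which they differ. The helpers determine the corrections, so some helper differs from the honest one. All earlier blocks are honest, so check (i) compares this helper with the honest one. Their difference is a nonzero compatible table of degree less than $\Delta$. By Lemma 4, the test rejects with probability at least $1/2$.

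*Case 2: $W=W_C$ and $C$ is satisfiable.* Some $\mathrm{Row}_{o,i}$ is nonzero. By Lemma 4, check (ii) rejects with probability at least $1/2$.

*Case 3: $W=W_C$ and $C$ is unsatisfiable.* Both checks pass on every line.

This proves Part 2. For Part 1, extend $W_C$ to a satisfying assignment by Lemma 2. ∎

## 4 Hard Strings from Exact Refutations

In this section we prove Theorem 3. We first iterate Lemma 3.

**Definition 3 (Refutations).** A *refutation* of a circuit $C_0$ is a sequence of circuits $D_1,\dots,D_j$, with $j\ge0$, that satisfies the following conditions, where $C_i=\mathrm{Viol}(\Phi_{C_{i-1}},D_i)$.

1. The circuits $C_0,\dots,C_{j-1}$ are wide, and $D_i$ has one input fewer than $C_{i-1}$.
2. The circuit $C_j$ is not wide and is unsatisfiable.
3. For each $i$, $\mathsf{TEST}^{tt(D_i)}(C_{i-1},\rho)$ accepts for all $\rho$.

**Lemma 7.** *A circuit that has a refutation is unsatisfiable. The set of pairs consisting of a circuit and a refutation of it is a language in $\mathsf{coRP}$.*

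*Proof.* Suppose that $C_i$ is unsatisfiable and Condition 3 holds for $i$. Then $tt(D_i)$ satisfies $\Phi_{C_{i-1}}$, so $C_{i-1}$ is unsatisfiable by Lemma 3. The first claim follows by downward induction.

Conditions 1 and 2 can be checked deterministically in polynomial time, since $C_j$ has at most $|C_j|^{c_0}$ input assignments. After checking them, run each test once with a random $\rho$. A refutation is always accepted.

Suppose that Conditions 1 and 2 hold, and let $i$ be the *largest* index for which Condition 3 fails. By the induction above, $C_i$ is unsatisfiable. So $tt(D_i)$ satisfies $\Phi_{C_{i-1}}$. By Part 2 of Lemma 3, the $i$-th test rejects with probability at least $1/2$. ∎

Fix a universal nondeterministic machine $U$ that, on input $\langle\pi,y\rangle$, runs the program $\pi$ on $y$ with polynomial overhead. We use a pairing of length $2|\pi|+2+|y|$.

**Definition 4 (Generators and Certificates).** Let $\lambda\ge2\log m$ be an integer. A program $\pi$ with $|\pi|\le\lambda$ is an *$(m,\lambda)$-generator* if the set of $y\in\{0,1\}^m$ for which $U$ accepts $\langle\pi,y\rangle$ within $2^\lambda$ steps is nonempty and contains only hard strings.

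Let $\Phi=\Phi_{U,|\langle\pi,y\rangle|,2^\lambda}$. A *certificate* for $(\pi,\lambda,y)$ is a circuit $D$ such that $tt(D)$ is an assignment to $\Phi$ beginning with $\langle\pi,y\rangle$, together with a refutation of $\mathrm{Viol}(\Phi,D)$. The language $\mathrm{CERT}$ consists of the triples $\langle\langle\pi,\lambda\rangle,y,z\rangle$ in which $z$ is a certificate for $(\pi,\lambda,y)$.

The circuit $D$ has at least $\lambda$ inputs, so we may reject at once if $\lambda>|z|$. By Lemma 7, $\mathrm{CERT}\in\mathsf{coRP}$. By Lemmas 2 and 7, a certificate implies that $U$ accepts $\langle\pi,y\rangle$ within $2^\lambda$ steps. Hence an $(m,\lambda)$-generator has certificates only for hard strings $y\in\{0,1\}^m$. It remains to find a generator with a short certificate.

**Lemma 8.** *There is an integer constant $c_1\ge2$ such that the following holds for all large enough $m$. Let $\pi$ be an $(m,\lambda)$-generator, and let $m'\ge\max(m,\lambda)$ be a power of two. Then at least one of the following holds.*

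1. *For some $y\in\{0,1\}^m$ there is a certificate for $(\pi,\lambda,y)$ of length at most $(m')^{c_1}$.*
2. *There is an $(m',\lambda')$-generator with $\lambda'=c_1(\lambda+\log m')$.*

*If $2^\lambda\le m'$, then the first alternative holds.*

*Proof.* Let $\Phi$ be the formula of Definition 4. Its dimension $r$ is at most $2\lambda$.

Suppose first that $2^\lambda\le m'$. Take a satisfying assignment that begins with some $\langle\pi,y\rangle$. It is the truth table of a circuit $D$ of size between $2^r$ and $\mathrm{poly}(m')$. Then $\mathrm{Viol}(\Phi,D)$ is not wide, and the empty sequence refutes it.

For the general case, fix an encoding by $m'/2$ bits of the circuits that have $\log m'$ inputs and size at most $\sqrt{m'}$. Consider the following nondeterministic process. Every guess is checked deterministically, and a path dies at a wrong guess.

1. Guess a satisfying assignment $X$ of $\Phi$ that begins with $\langle\pi,y\rangle$ for some $y$.
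2. Start with the string $X$. While the current string has length at least $m'$, cut it into pieces of length $m'$. For each piece in turn, guess the encoding of a circuit of size at most $\sqrt{m'}$ whose truth table is that piece. We call this a *request*. The concatenation of the encodings is the next string, and it is half as long.
3. From the final string, build a circuit $D$ with $tt(D)=X$, as described below. Let $C=\mathrm{Viol}(\Phi,D)$. If $C$ is not wide, *finish*.
4. Otherwise, replace $\Phi$ by $\Phi_C$. Guess a satisfying assignment $X$ that passes $\mathsf{TEST}^X(C,\rho)$ for all $\rho$, and go to Step 2.

If Step 2 made no requests, then $D$ is a lookup table. Otherwise the final string is a single encoding. The circuit $D$ expands it into a piece of length $m'$ and selects one half according to the leading bit of its input. That half encodes a piece one level further down. The circuit continues in this way until it reaches a piece of $X$, and outputs the required bit. It expands one piece per level, so $|D|\le\mathrm{poly}(m',r)=\mathrm{poly}(m')$. This bound is the same in every round.

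The dimension drops in every round. So every path has at most $r+1$ rounds and runs in time $(2^\lambda m')^{O(1)}$. If some path finishes, then its circuits form a certificate of length $\mathrm{poly}(m')$, and the first alternative holds.

Suppose that no path finishes. A correct guess exists in Step 1 because $\pi$ is a generator. A correct guess exists in Step 4 by Lemma 3, because $C$ is unsatisfiable. So every path that has not died can be continued until it reaches its next request.

Let $J\ge0$ be the largest number of requests answered correctly on any path. Then some path reaches request $J+1$. On *every* path that reaches it, the requested piece is hard, since otherwise that path could answer $J+1$ requests.

Let $\pi'$ be the program that runs the process up to request $J+1$, and accepts $y'$ iff $y'$ is the requested piece. It is specified by $\pi,m,\lambda,m'$ and $J$, so it has length $O(\lambda+\log m')$. Its running time on $U$ is $2^{O(\lambda+\log m')}$. For large enough $c_1$, it is an $(m',\lambda')$-generator. ∎

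*Proof (of Theorem 3).* We may assume $\varepsilon\le1$. Let $\theta=\lceil3c_1/\varepsilon\rceil$ and $c=\theta c_1$. Let $m_0$ be any large enough power of two, and put
$$m_{i+1}=m_i^\theta,\qquad\lambda_0=m_0,\qquad\lambda_{i+1}=c_1(\lambda_i+\log m_{i+1}).$$
The fixed program $\pi_0$ that checks hardness by trying all small circuits runs in time $2^{O(\sqrt{m_0}\log m_0)}$. So it is an $(m_0,\lambda_0)$-generator.

The ratios $\mu_i=\lambda_i/\log m_i$ satisfy $\mu_{i+1}=c_1\mu_i/\theta+c_1\le\mu_i/2+c_1$. Therefore
$$\lambda_i\le(m_0/2^i+2c_1)\log m_i. \tag{5}$$
In particular $\lambda_i\le m_{i+1}$. Given an $(m_i,\lambda_i)$-generator $\pi_i$, we can thus apply Lemma 8 with $m'=m_{i+1}$. We stop if the first alternative holds. Otherwise we obtain an $(m_{i+1},\lambda_{i+1})$-generator $\pi_{i+1}$ and continue.

For $i\ge\log m_0$, inequality (5) gives $\lambda_i\le(2c_1+1)\log m_i\le\log m_{i+1}$. So we stop at some index $i$. Put $m=m_i$ and $a=\langle\pi_i,\lambda_i\rangle$. Some $y$ has a certificate of length at most $m_{i+1}^{c_1}=m^c$. Hence $Y_{m,a}$ is nonempty, and it contains only hard strings.

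If $i=0$, then $|a|=O(\log m)$. If $i\ge1$, then $m_0\le m^{\varepsilon/3}$, and (5) gives $|a|=O(\lambda_i)=O(m^{\varepsilon/3}\log m)$. In both cases $|a|\le m^\varepsilon$. Since $m\ge m_0$ and $m_0$ was arbitrary, there are infinitely many such $m$. ∎

## 5 Keeping the Promise

We now replace Arthur's sampling by $\mathsf{EST}(y,\cdot)$, where Merlin supplies $y\in Y_{m,a}$ and its certificate. The pair $(m,a)$ is part of the input. The only randomized step is the $\mathsf{coRP}$ test for $\mathrm{CERT}$, so the promise holds for every pair. Call $(m,a)$ *good* if it satisfies the conclusion of Theorem 3.

*Proof (of Theorem 2).* Fix a verifier for $\Pi$. Let $B(x,w)$ be the circuit that computes its decision on input $x$ and proof $w$ as a function of the random bits. Choose an integer $b$ such that $|B(x,w)|\le|x|^{\gamma b}$ for all long enough $x$. Apply Theorem 3 with $\varepsilon=\delta/(2b)$.

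Let $L$ contain $\langle\langle m,a\rangle,x\rangle$ iff $m<(|x|+1)^b$ and there are $y\in Y_{m,a}$ and $w$ with $\mathsf{EST}(y,B(x,w))\ge1/2$. Then $L\in\exists\cdot\mathsf{coRP}$.

For a good pair with $m$ large, put $n=\lfloor m^{1/b}\rfloor$ and $\alpha_n=\langle m,a\rangle$. Then $|\alpha_n|\le n^\delta$, and $|B(x,w)|\le m^\gamma$ for $|x|=n$. The set $Y_{m,a}$ is nonempty, and by Lemma 1 each of its members gives estimates within $1/10$. So $L$ accepts $\langle\alpha_n,x\rangle$ for $x\in\Pi_{YES}$ and rejects it for $x\in\Pi_{NO}$. ∎

For the hierarchy we use the diagonalization of [9], which passes through all possible proofs using only two input lengths.

*Proof (of Theorem 1).* Fix $k$. For an integer $N$ put $\ell_0=N^{k+1}$ and $\ell_1=\ell_0^{k+1}$. We consider *short* inputs $0x$ and *long* inputs $1xv$, where $|x|=N$ and $|v|=\ell_0$. In both cases the length of the input determines $N$.

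We read $x$ as a padded tuple $(M,m,a,\beta_0,\beta_1)$. Here $M$ describes a verifier, $m$ is written in binary, and $\beta_0,\beta_1$ are advice strings. For $j\in\{0,1\}$ and $w\in\{0,1\}^{\ell_j}$, let $B_j(x',w)$ be the circuit that simulates $M$ for $\ell_j$ steps on input $x'$, advice $\beta_j$ and proof $w$, as a function of the random bits. Choose an integer $b$, depending only on $k$, such that for large $N$ these circuits have size at most $N^{\gamma b}$ for all short and long inputs $x'$. Apply Theorem 3 with $\varepsilon=1/(2b)$.

**The language.** The language $L$ rejects malformed inputs and inputs with $m\ge(N+1)^b$. It accepts any other input iff there is $y\in Y_{m,a}$ for which the following holds.

- For a short input $0x$: some $w$ has $\mathsf{EST}(y,B_1(1x0^{\ell_0},w))\ge1/2$.
- For a long input $1xv$: first, $\mathsf{EST}(y,B_0(0x,v))<1/2$. Second, either $v=1^{\ell_0}$, or some $w$ has $\mathsf{EST}(y,B_1(1xv^+,w))\ge1/2$, where $v^+$ is the lexicographic successor of $v$.

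The witness consists of $y$, its certificate, and $w$. Thus $L\in\exists\cdot\mathsf{coRP}$.

**Analysis.** Suppose that a verifier $M$ decides $L$ in time $O(n^k)$ with $n^{1/(k+2)}$ bits of advice. Take a good pair $(m,a)$ with $m$ large, and let $N=\lfloor m^{1/b}\rfloor$. Let $\beta_0$ and $\beta_1$ be the correct advice for the lengths $N+1$ and $N+1+\ell_0$. The tuple $(M,m,a,\beta_0,\beta_1)$ has length $o(N)$, so it can be padded to a string $x$ of length $N$.

The verifier halts within $\ell_0$ steps on $0x$, and within $\ell_1$ steps on each $1xv$. By Lemma 1, all the estimates above are within $1/10$, for every $y$ in the nonempty set $Y_{m,a}$. Since $M$ decides $L$, for every such $y$ and every $v$ we have
$$\exists w:\ \mathsf{EST}(y,B_1(1xv,w))\ge1/2\iff1xv\in L. \tag{6}$$
In particular, $0x\in L$ iff $1x0^{\ell_0}\in L$.

*Case 1: $0x\in L$.* Then $1x0^{\ell_0}\in L$. By (6) and induction along the lexicographic order, $1xv\in L$ for all $v$. The first condition for long inputs now shows that $M$ accepts every proof $v$ for $0x$ with probability less than $1/2+1/10<3/4$. This contradicts $0x\in L$.

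*Case 2: $0x\notin L$.* Then $M$ accepts every proof $v$ for $0x$ with probability at most $1/4$, so the first condition holds for all $v$. Hence $1x1^{\ell_0}\in L$. By (6) and induction in the reverse order, $1x0^{\ell_0}\in L$. So $0x\in L$, again a contradiction.

This proves the first statement.

For the second, suppose that $\mathsf{MATIME}(n^a)=\mathsf{MATIME}(n^b)$ for some $1\le a<b$. Shrinking the interval, we may assume that $a$ and $b$ are rational. Padding inputs to length $\lceil n^e\rceil$ gives $\mathsf{MATIME}(n^{eb})\subseteq\mathsf{MATIME}(n^{ea})$ for every rational $e\ge1$. Taking $e=(b/a)^j$ for $j=0,1,2,\dots$ gives $\mathsf{MA}\subseteq\mathsf{MATIME}(n^a)$. This contradicts the first statement with $k=\lceil a\rceil$. ∎

## 6 Discussion and Open Questions

In earlier hierarchy theorems, the advice bit is needed for the machine to define a language. Here Lemma 7 guarantees a language for all values of the parameters. The remaining non-uniform information only selects which language we get, so it can be placed in the input.

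Theorem 2 holds for infinitely many lengths and needs the string $\alpha_n$. It therefore does not give a language in $\mathsf{MA}$ that is consistent with CA everywhere, nor a complete language for $\mathsf{MA}$. Can either restriction be removed? The length of this string is also why Theorem 1 is stated for polynomial time bounds: it has to fit into the input.

We obtain no hierarchy for $\mathsf{BPTIME}$, and the advice bit in the learning-based lower bounds of [26] remains. Our argument relies on Merlin to find the circuits in a refutation. A randomized learner would have to find them with a probability bounded away from $1/2$ on every input length. Arthur–Merlin time raises a different difficulty. There the natural descriptions are nondeterministic circuits, whose gate values Arthur cannot recompute as Lemma 3 requires.
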